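\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\mainmatter

\title{Rounding Schedules with Capacity Constraints under Arbitrary Monotone Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In scheduling with capacity constraints, machine $i$ may receive at most $m_i$ jobs. We let the load of each machine be an arbitrary monotone function of its set of jobs, and we round a given fractional schedule without violating a capacity or increasing a linear cost. Each machine is compared with its \emph{sampled load}, the load it would expect if it drew its jobs independently from the fractional schedule. For subadditive loads, all machines are simultaneously within a factor $2$ of their sampled loads, once $44$ jobs per machine are disregarded. For monotone norms the factor is $\eu/(\eu-1)+\varepsilon$, with $O(\varepsilon^{-2})$ jobs disregarded. Both constants are optimal, and the bounds persist when the assignment constraints are replaced by any matroid. Given value oracles, a randomized polynomial-time algorithm attains them up to a small additive error. It yields a $(1+o(1))\ln d/\ln\ln d$-approximation for $d$-dimensional vector scheduling on unrelated machines with capacity constraints.
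\end{abstract}

\section{Introduction}

In the Scheduling Machines with Capacity Constraints problem (SMCC), jobs are assigned to $k$ machines, machine $i$ accepts at most $m_i$ of them, and the largest load is to be minimized. This paper concerns the version in which each machine has its own load function, which need not be a sum of processing times.

Additive loads are well understood. Zhang, Wang, Liu and Liu \cite{ZWLL} applied the iterative rounding method of Jain \cite{Jain} to obtain a $3$-approximation on identical machines, and they asked whether the method also works on non-uniform machines. Saha and Srinivasan \cite{SS} gave a $2$-approximation on unrelated machines, and noted that it can also be derived from the rounding of Shmoys and Tardos \cite{ST}. Chen, Jansen, Luo and Zhang \cite{CJLZ} gave an efficient approximation scheme for identical machines.

The motivating application of SMCC is crew scheduling, where the bound on the number of jobs is one of many work rules. Much less is known once a machine has several rules or a nonlinear load. With $d$ additive loads per machine and no capacities, Harris and Srinivasan \cite{HS} obtained the ratio $O(\log d/\log\log d)$ by partial resampling, which does not maintain capacities. Dependent rounding \cite{GKPS} does maintain them, but it controls all machines at once through a union bound, so its loss grows with $k$. Bansal \cite{Ban} combined iterative rounding with concentration bounds for linear functions. A recent preprint \cite{Hard} keeps hard constraints in scheduling, matching and matroid intersection, with a logarithmic additive error in the soft ones. For submodular \emph{valuations} and no capacities, Chekuri, Kulkarni, Kulkarni and Mehta \cite{CKKM} give every agent its multilinear value up to one item.

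For general loads, a constant approximation of the optimum is out of reach. Submodular loads cannot be approximated within $o(\sqrt{n/\log n})$ with polynomially many value queries, where $n$ is the number of jobs \cite{SF}. Even symmetric norms, studied in \cite{DLR}, admit no constant ratio under a standard complexity assumption \cite{ABP}. We therefore ask what rounding itself must lose. Given a fractional schedule $x$, let machine $i$ draw each job $j$ independently with probability $x_{ij}$, and call the expected load $F_i(x)$ of this set its \emph{sampled load}. Is there one schedule that meets every capacity and keeps \emph{every} machine close to its sampled load?

We show that there is, with no dependence on the number of machines. Let the loads be monotone. Each of the following guarantees is achieved on all machines at once, by a schedule that meets the capacities and costs no more than $x$.
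\begin{enumerate}
\item If the loads are monotone norms, each load is at most $(\frac{\eu}{\eu-1}+\varepsilon)F_i(x)$ after $O(\varepsilon^{-2})$ jobs of the machine are disregarded.
\item If the loads are subadditive, each load is at most $2F_i(x)$ after $44$ jobs are disregarded. Alternatively, it is at most $16F_i(x)$ after one job is disregarded.
\item Let each machine have any family of admissible job sets that is closed under taking subsets, and suppose that its random set is admissible with probability greater than $1/2$. Then each machine receives two admissible sets and at most $44$ further jobs.
\item For arbitrary monotone loads, each load is at most $2F_i(\min\{1,\lambda x\})$ after one job is disregarded, where $\lambda=O(\log(2\max_i m_i))$.
\end{enumerate}
All four follow from one rounding theorem, Theorem~\ref{main}, which also allows any matroid in place of the assignment constraints. The factors $\eu/(\eu-1)$ and $2$ in the first two items, the two sets in the third, and the order of $\lambda$ in the fourth are optimal for any constant number of disregarded jobs. With value oracles, the schedules are found in randomized polynomial time, up to an inverse-polynomial additive error. As an application, we approximate $d$-dimensional vector scheduling on unrelated machines with capacities within $(1+o(1))\ln d/\ln\ln d$. This matches the integrality gap, including the leading constant. We know of no earlier ratio for this problem that is sublinear in $d$ and independent of $k$.

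The proof is an iterative rounding argument of second order. The argument of \cite{ZWLL} bounds the rank of a constraint matrix. For nonlinear loads this is not enough. A move that preserves both the number of jobs of a machine and the linear part of its load generally changes three or more of its variables. Two of them then rise together, and the load can grow in second order. We give each machine a potential and bound the number of \emph{positive eigenvalues} of the Hessians of these potentials on the current face. The remaining subspace turns out to be large enough to impose one linear constraint per machine.

Three tools are borrowed. The expression of a second derivative by pivotal pairs comes from percolation theory \cite[Section 2.4]{Gri}. The facts about electrical networks are classical \cite{LP}. Taking short steps that are orthogonal to the gradient of a soft maximum and avoid its large eigenvalues is a technique from discrepancy minimization \cite{LRR,PV}.

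Section~\ref{prelim} defines the problem and the relaxation that we maintain. Section~\ref{tech} proves the eigenvalue bound. Section~\ref{alg} gives two bounding theorems, the algorithm and its guarantee. Section~\ref{cons} derives the results listed above.

\section{Preliminary}\label{prelim}

Let $E$ be the set of allowed machine--job pairs, let $N=|E|$, and let $E_i$ be the set of pairs of machine $i$. We are given integer capacities $m_i\ge1$, rational costs $c_e$, and an oracle for a matroid on $E$ with rank function $\rho$. In ordinary scheduling, its bases are the sets that contain exactly one pair of each job. A \emph{schedule} is a base $S$ such that $S_i=S\cap E_i$ has at most $m_i$ elements for every $i$. We call the elements of $S_i$ the jobs of machine $i$. Writing $x(Z)=\sum_{e\in Z}x_e$, a \emph{fractional schedule} is a rational solution of
\begin{align}
x(E)=\rho(E),\qquad x(Z)&\le\rho(Z) && Z\subseteq E,\label{c1}\\
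x(E_i)&\le m_i && 1\le i\le k,\label{c2}\\
x_e&\ge0 && e\in E.\label{c3}
\end{align}

The \emph{load} of machine $i$ is a monotone function $f_i:2^{E_i}\to\mathbb{R}_{\ge0}$, given by a value oracle. It is \emph{subadditive} if $f_i(Z\cup Z')\le f_i(Z)+f_i(Z')$ for all $Z,Z'$. It is a \emph{norm load} if $f_i(Z)=\|\mathbf 1_Z\|$ for a monotone norm or seminorm. For $q\in[0,1]^E$, let
\[F_i(q)=\E f_i(R),\]
where $R$ contains each $e\in E_i$ independently with probability $q_e$. The function $F_i$ is multilinear and nondecreasing.

The algorithm has four parameters: positive integers $a$ and $s$, and rationals $b>0$ and $0<\theta<1$. Put
\[g(z)=\frac{bz}{1+bz},\qquad \varphi(z)=1-(1+bz)^{-a},\qquad p=\varphi(\theta).\]
Note that $\varphi(z)\le abz$, and that $g$ is increasing, subadditive and less than $1$ on $[0,\infty)$. We always assume
\begin{equation}\label{param}
s\cdot g(\min\{\theta,1-\theta\})\ge4\theta .
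\end{equation}
The \emph{potential} of machine $i$ is $\Phi_i(x)=F_i(\varphi(x))$, where $\varphi$ acts on each coordinate.

At the start every machine is \emph{free}. When machine $i$ ceases to be free, we choose a set $L_i\subseteq E_i$ and add the constraint
\begin{equation}\label{c4}
x(L_i)\le s .
\end{equation}
Let $P$ be the polytope defined by \eqref{c1}--\eqref{c3} and the constraints \eqref{c4} added so far. The sets in \eqref{c2} and \eqref{c4} form a laminar family. Thus $P$ is a face of a matroid intersection polytope, and it is integral by Edmonds' theorem \cite{Sch}. Linear optimization and line search in $P$ take polynomial time \cite{GLS}.

\begin{definition}
A pair $e$ is \emph{low} at $x$ if $x_e<\theta$. A free machine $i$ is \emph{heavy} at $x$ if the values $x_e$ of its low pairs sum to more than $s$.
\end{definition}

\section{Techniques}\label{tech}

Throughout this section, $x\in P$ is fixed, there are $k^*\ge1$ free machines, and all of them are heavy. Vectors and matrices are indexed by the \emph{fractional} pairs, those with $0<x_e<1$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite.

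The first lemma is the only place in this section where the loads enter.

\begin{lemma}\label{hess}
For every machine $i$ there is a positive semidefinite matrix $C$ with nonnegative entries, zero outside $E_i\times E_i$, such that
\[\nabla^2\Phi_i(x)\preceq C-\diag\big((1+bx_e)C_{ee}\big).\]
\end{lemma}
\begin{proof}
A monotone function is a constant plus a nonnegative combination of monotone $\{0,1\}$-valued functions. The claim is preserved by such combinations, so assume that $f=f_i$ is $\{0,1\}$-valued. Let $R$ be the random set with probabilities $q_e=\varphi(x_e)$, and define
\begin{align*}
D&=\{e\in R: f(R)=1,\ f(R-e)=0\},\\
D'&=\{e\in E_i\setminus R: f(R)=0,\ f(R+e)=1\}.
\end{align*}
With $I_e=\partial F_i/\partial q_e$ we have $\Pr[e\in D]=q_eI_e$ and $\Pr[e\in D']=(1-q_e)I_e$.

For $e\ne e'$, put $R_0=R\setminus\{e,e'\}$ and consider
\[f(R_0+e+e')-f(R_0+e)-f(R_0+e')+f(R_0).\]
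By monotonicity, this equals $1$ if only the first of the four values is $1$, equals $-1$ if only the last is $0$, and equals $0$ otherwise. Therefore
\[\frac{\partial^2F_i}{\partial q_e\,\partial q_{e'}}=\frac{\Pr[e,e'\in D]}{q_eq_{e'}}-\frac{\Pr[e,e'\in D']}{(1-q_e)(1-q_{e'})}.\]
Define random vectors by
\[\xi_e=\frac{\varphi'(x_e)}{q_e}\mathbf 1[e\in D],\qquad \zeta_e=\frac{\varphi'(x_e)}{1-q_e}\mathbf 1[e\in D'],\]
and let $C=\E\,\xi\xi^T$ and $C'=\E\,\zeta\zeta^T$. Both matrices are positive semidefinite with nonnegative entries. Off the diagonal, $\nabla^2\Phi_i$ agrees with $C-C'$.

On the diagonal, $C_{ee}=\varphi'(x_e)^2I_e/q_e$ and $C'_{ee}=\varphi'(x_e)^2I_e/(1-q_e)$. Differentiation gives $\varphi''=-(1+\frac1a)\varphi'^2/(1-\varphi)$. So the diagonal entry of $\nabla^2\Phi_i$ is $\varphi''(x_e)I_e=-(1+\frac1a)C'_{ee}$, and
\[\nabla^2\Phi_i=C-C'-\diag\big(C_{ee}+C'_{ee}/a\big).\]
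Finally, $C'\succeq0$ and $C'_{ee}=((1+bx_e)^a-1)C_{ee}\ge abx_eC_{ee}$.\qed
\end{proof}

Let $W$ be the space of directions of the smallest face of $P$ that contains $x$. We describe it by two partitions of $E$.

Take the sets whose constraint \eqref{c2} or \eqref{c4} is tight, together with $E$. Removing from each of them the smaller ones that it contains gives the \emph{left blocks}. The tight sets of \eqref{c1} are closed under union and intersection, so the incidence vectors of a maximal chain of them span those of all of them. Such a chain can be found in polynomial time \cite{Sch}. The differences of its consecutive members are the \emph{right blocks}.

The \emph{supporting graph} $G$ is the bipartite multigraph in which each fractional pair is an edge joining its left block to its right block. Let $E(v)$ be the set of edges at node $v$. The construction gives three properties.
\begin{itemize}
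\item $x(E(v))$ is an integer for every node $v$.
\item $W=\{u: u(E(v))=0\text{ for every node }v\}$.
\item All fractional pairs of a free machine have the same left node.
\end{itemize}
A \emph{spanning forest} of $G$ consists of a spanning tree of each component.

\begin{lemma}\label{forest}
Every spanning forest $\mathcal T$ of $G$ satisfies $\sum_{e\notin\mathcal T}g(x_e)>k^*+1$.
\end{lemma}
\begin{proof}
Let $h_e=\min\{x_e,1-x_e\}$ be the distance from $x_e$ to the nearest integer, and let $w_e=g(h_e)\le g(x_e)$. Since $x(E(v))$ is an integer, each $e\in E(v)$ satisfies $h_e\le h(E(v)-e)$. As $g$ is increasing and subadditive,
\begin{equation}\label{tri}
2w_e\le w(E(v))\qquad\text{for }e\in E(v).
\end{equation}
The function $g(\min\{z,1-z\})/z$ decreases on $(0,1)$. By \eqref{param}, every low edge therefore has $w_e\ge4x_e/s$. Hence the edges of a heavy machine have total $w$-weight greater than $4$.

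Choose a left node $v_0$ that carries a free machine. Root its tree at $v_0$, and root the other trees arbitrarily. Put $\sigma(v)=w(E(v))$ if $v$ is a root, and $\sigma(v)=w(E(v))-2w_e$ if $e$ joins $v$ to its parent. Then
\[\sum_v\sigma(v)=2\sum_{e\notin\mathcal T}w_e ,\]
and $\sigma\ge0$ by \eqref{tri}. If $v$ carries $t\ge1$ free machines, then $\sigma(v)>4t-2\ge2t$. At $v_0$ we even have $\sigma(v_0)>4t\ge2t+2$. So $\sum_v\sigma(v)>2k^*+2$.\qed
\end{proof}

Now give each edge a resistance $r_e>0$, and put $\langle u,u'\rangle_r=\sum_er_eu_eu'_e$. Let $u^1,\dots,u^\nu$ be an orthonormal basis of $W$ for this inner product, and let $U=\sum_lu^l(u^l)^T$. Note that $\sum_er_eU_{ee}=\nu$.

\begin{lemma}\label{elec}
If distinct edges $e,e'$ have the same left node, then $U_{ee'}\le0$. Moreover, $\sum_er_eU_{ee}\,g(x_e)>k^*+1$.
\end{lemma}
\begin{proof}
Let $e$ have left node $v$ and right node $\bar v$. Column $e$ of $U$ is the orthogonal projection of $\mathbf 1_e/r_e$ onto $W$. The orthogonal complement of $W$ is spanned by the vectors $(\mathbf 1[e'\in E(z)]/r_{e'})_{e'}$, one for each node $z$. So there are numbers $\pi_z$ such that every edge $e'$, with left node $z$ and right node $\bar z$, satisfies
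\begin{equation}\label{ohm}
r_{e'}U_{e'e}=\mathbf 1[e'=e]-(\pi_z-\pi_{\bar z}).
\end{equation}
Because this column lies in $W$, the numbers $\pi_z$ are the voltages of an electrical current of size $1/r_e$ from $v$ to $\bar v$. By the maximum principle, $\pi_v$ is the largest voltage in its component. Taking $z=v$ and $e'\ne e$ in \eqref{ohm} proves the first claim.

Taking $e'=e$ gives $r_eU_{ee}=1-R_{\rm eff}(e)/r_e$, where $R_{\rm eff}(e)$ is the effective resistance between the ends of $e$. Choose a spanning forest $\mathcal T$ with probability proportional to $\prod_{e\in\mathcal T}1/r_e$. Kirchhoff's formula \cite[Chapter 4]{LP} states that $\Pr[e\in\mathcal T]=R_{\rm eff}(e)/r_e$. The sum in the second claim is therefore $\E\sum_{e\notin\mathcal T}g(x_e)$, and Lemma~\ref{forest} applies.\qed
\end{proof}

The next lemma takes the place of the usual bound on the rank.

\begin{lemma}\label{inertia}
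Let $H=\sum_i\lambda_i\nabla^2\Phi_i(x)$, where the sum is over the free machines and all $\lambda_i\ge0$. Then $H$ is negative semidefinite on a subspace of $W$ of dimension $k^*+2$.
\end{lemma}
\begin{proof}
Fix $\gamma>0$. Combine the matrices of Lemma~\ref{hess} with the weights $\lambda_i$, add $\gamma I$, and call the result $C$. Put $r_e=(1+bx_e)C_{ee}>0$. Then
\begin{equation}\label{Hbound}
H\preceq C-\diag(r_e)+b\gamma I .
\end{equation}
Consider the eigenvalues of the quadratic form $C$ on $W$, with respect to $\langle\cdot,\cdot\rangle_r$. They are nonnegative, and their sum is $\sum_{e,e'}C_{ee'}U_{ee'}$. An off-diagonal entry $C_{ee'}$ is nonnegative, and it is zero unless $e$ and $e'$ have the same left node. Also $C_{ee}=r_e(1-g(x_e))$. By Lemma~\ref{elec},
\[\sum_{e,e'}C_{ee'}U_{ee'}\le\sum_er_eU_{ee}\,(1-g(x_e))<\nu-k^*-1 .\]
So at least $k^*+2$ of the $\nu$ eigenvalues are less than $1$. On the span of their eigenvectors, \eqref{Hbound} gives $u^THu\le b\gamma\|u\|_2^2$.

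Hence, in the standard inner product, the $(k^*+2)$-th smallest eigenvalue of $H$ on $W$ is at most $b\gamma$. This eigenvalue does not depend on $\gamma$, so it is at most $0$.\qed
\end{proof}

Imposing $k^*+1$ linear equations on this subspace gives the following.

\begin{corollary}\label{dir}
For every $H$ as in Lemma~\ref{inertia}, there is a nonzero $u\in W$ with $u^THu\le0$, $x\cdot u=0$, and $\nabla\Phi_i(x)\cdot u=0$ for all free $i$.\qed
\end{corollary}

\section{An Iterative Rounding Algorithm}\label{alg}

Let $x^0$ be the given fractional schedule, and let $0<\eta<1$. Scale each load that is not identically zero so that $f_i(E_i)=1$. Here ``polynomial'' means polynomial in $N$, $k$, $a$, $1+b$, $1/\eta$ and the input length. As in \cite{ZWLL}, we measure the machines against an \emph{upper bounding vector}. Ours is $y_i=\Phi_i(x^0)$. Put $\beta=\lceil2\ln(k+1)/\eta\rceil$ and
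\[\Psi(x)=\frac1\beta\ln\sum_{i\text{ free}}\exp\big(\beta(\Phi_i(x)-y_i)\big).\]
Then $\Psi(x^0)\le\eta/2$, and $\Phi_i(x)\le y_i+\Psi(x)$ for every free machine.

Each partial derivative of $\Phi_i$ of order at most three is the expectation of a bounded finite difference of $f_i$, multiplied by derivatives of $\varphi$. So there is a polynomially bounded integer $\Gamma\ge1$ that bounds, in absolute value, the first three derivatives of $\Psi$ along any unit vector. It can be chosen to work on all of $[0,1]^E$ and for every nonempty set of free machines. Put
\[\delta=1/\lceil36N\Gamma/\eta\rceil .\]

There are two bounding theorems. The first treats a free machine that is not heavy.

\begin{theorem}\label{release}
Let machine $i$ be free and not heavy at $x\in P$. Let $L_i$ be the set of its low pairs, add \eqref{c4}, and declare $i$ not free. Then $x$ remains in $P$. For every schedule $S$ in the new polytope, the set $A_i=S_i\setminus L_i$ satisfies $|S_i\setminus A_i|\le s$ and $F_i(p\mathbf 1_{A_i})\le\Phi_i(x)$.
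\end{theorem}
\begin{proof}
We have $x(L_i)\le s$ because $i$ is not heavy, and $|S\cap L_i|\le s$ by \eqref{c4}. Every $e\in A_i$ has $x_e\ge\theta$, and so $\varphi(x_e)\ge p$. The last claim follows because $F_i$ is nondecreasing.\qed
\end{proof}

The second treats the case in which all free machines are heavy.

\begin{theorem}\label{move}
There is a polynomially bounded integer $Q$ with the following property. Suppose that some machine is free and that all free machines are heavy at $x\in P$. Then in polynomial time, with exponentially small failure probability, we can find $u\in W\cap Q^{-1}\mathbb Z^E$ with $\|u\|_2\le1$ and $c\cdot u\le0$ such that
\[\Psi(x+\alpha u)\le\Psi(x)+2\Gamma\delta^3,\qquad \|x+\alpha u\|_2^2\ge\|x\|_2^2+\alpha^2/4-2\delta^3\]
whenever $0\le\alpha\le\delta$ and $x+\alpha u\in P$.
\end{theorem}
\begin{proof}
For free $i$, let $\lambda_i$ be proportional to $\exp(\beta(\Phi_i(x)-y_i))$, with $\sum_i\lambda_i=1$. At $x$ we have $\nabla\Psi=\sum_i\lambda_i\nabla\Phi_i$ and
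\[\nabla^2\Psi=\sum_i\lambda_i\nabla^2\Phi_i+\beta\Big(\sum_i\lambda_i\nabla\Phi_i\nabla\Phi_i^T-\nabla\Psi\nabla\Psi^T\Big).\]
By Corollary~\ref{dir}, the least eigenvalue on $W$ of the form
\[B=\nabla^2\Psi+2\Gamma\delta^{-4}\big(\nabla\Psi\nabla\Psi^T+xx^T\big)\]
is at most $0$.

By sampling and Hoeffding's inequality, we can estimate $y_i$, $\Phi_i(x)$, $\nabla\Phi_i(x)$ and $\nabla^2\Phi_i(x)$ to any inverse-polynomial accuracy. The matrix $B$ has polynomial norm and depends on these quantities with a polynomial Lipschitz constant. So we can estimate $B$ equally well. Compute an approximate least eigenvector of the estimate on $W$, and scale it to length about $3/4$. The fundamental cycles of $G$, with alternating signs, form a basis of $W$ with entries in $\{0,\pm1\}$. Round the coefficients in this basis to multiples of $1/Q$. For a large enough polynomial $Q$, this gives $u\in W\cap Q^{-1}\mathbb Z^E$ with
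\[1/2\le\|u\|_2\le1,\qquad u^TBu\le\delta .\]
Replace $u$ by $-u$ if $c\cdot u>0$.

It follows that $u^T\nabla^2\Psi\,u\le\delta$. Since also $u^T\nabla^2\Psi\,u\ge-\Gamma$, we get $|\nabla\Psi\cdot u|\le\delta^2$ and $|x\cdot u|\le\delta^2$. By Taylor's theorem, $\Psi$ increases by at most $\delta^3+\delta^3/2+\Gamma\delta^3/6\le2\Gamma\delta^3$. Expanding $\|x+\alpha u\|_2^2$ gives the second bound.\qed
\end{proof}

Algorithm~\ref{nir} alternates between the two cases.

\begin{algorithm}
\caption{Nonlinear iterative rounding}\label{nir}
\begin{algorithmic}[1]
\REQUIRE A fractional schedule $x^0$, and parameters satisfying \eqref{param}
\ENSURE A schedule $S$ and sets $A_i\subseteq S_i$
\STATE $x\gets x^0$, and all machines are free;
\WHILE{some machine is free}
\IF{some free machine $i$ is not heavy at $x$}
\STATE let $L_i$ be its set of low pairs, add \eqref{c4} to $P$, and declare $i$ not free;
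\ELSE
\STATE find $u$ by Theorem~\ref{move};
\STATE $x\gets x+\alpha u$, where $\alpha\le\delta$ is largest with $x+\alpha u\in P$;\label{step}
\ENDIF
\ENDWHILE
\RETURN a minimum-cost vertex $S$ of $P$, and the sets $A_i=S_i\setminus L_i$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let the loads be monotone, let $x^0$ be a fractional schedule, and let $(a,b,\theta,s)$ satisfy \eqref{param}. Then there are a schedule $S$ with $c(S)\le c\cdot x^0$ and sets $A_i\subseteq S_i$ with $|S_i\setminus A_i|\le s$ such that
\begin{equation}\label{guar}
F_i(p\mathbf 1_{A_i})\le F_i(\varphi(x^0))\qquad\text{for all }i .
\end{equation}
With probability at least $1-\eta$, Algorithm~\ref{nir} finds such sets in polynomial time, with $\eta f_i(E_i)$ added to the right side of \eqref{guar}.
\end{theorem}
\begin{proof}
Assume that every call to Theorem~\ref{move} succeeds. Call a move at Line~\ref{step} \emph{short} if $\alpha<\delta$, and \emph{full} otherwise. The dimension of $W$ never increases, and a short move decreases it. So there are at most $N$ short moves.

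Since $\delta\le1/16$, a full move increases $\|x\|_2^2$ by at least $\delta^2/8$, and a short move decreases it by at most $\delta^2/8$. As $\|x\|_2^2\le N$, there are at most $8N/\delta^2+2N\le9N/\delta^2$ moves in all. A union bound over these moves gives the claimed success probability.

The numbers keep polynomial length. Start with a common denominator of $x^0$ that is divisible by $Q/\delta$. A full move preserves it. A short move makes the constraint of some set $Z$ tight, and multiplies the denominator by the integer $|Qu(Z)|\le QN$.

Declaring a machine not free does not increase $\Psi$. Hence, as long as some machine is free,
\[\Psi(x)\le\eta/2+(9N/\delta^2)\cdot2\Gamma\delta^3\le\eta .\]
So $\Phi_i(x)\le y_i+\eta$ at the moment when machine $i$ ceases to be free. The final polytope is integral and contains the final $x$, whose cost is at most $c\cdot x^0$. Thus $S$ is a schedule with $c(S)\le c\cdot x^0$. Theorem~\ref{release} gives $|S_i\setminus A_i|\le s$ and $F_i(p\mathbf 1_{A_i})\le y_i+\eta$. Undoing the scaling proves the algorithmic claim.

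There are only finitely many possible outputs, so letting $\eta\to0$ proves \eqref{guar}.\qed
\end{proof}

\section{Tight Bounds and Approximation Ratios}\label{cons}

The following three choices satisfy \eqref{param}, for every $a\ge1$ and $0<\varepsilon\le1$.
\[
\begin{array}{c|cccc|l}
 & \ a\ & \ b\ & \ \theta\ & \ s\ & \ p\\ \hline
\text{(I)} & a & 8 & 1/8 & 1 & \ 1-2^{-a}\\
\text{(II)} & 2 & 1/2 & 5/6 & 44 & \ 145/289\\
\text{(III)} & a & \varepsilon & \ 1/(1+\varepsilon)\ & \ \lceil6/\varepsilon^2\rceil\ & \ 1-\big(1-\frac{\varepsilon}{1+2\varepsilon}\big)^a
\end{array}
\]
Indeed, $g(\min\{\theta,1-\theta\})$ equals $1/2$, $1/13$ and $\varepsilon^2/(1+\varepsilon+\varepsilon^2)$ respectively.

\begin{theorem}\label{bounds}
Let the loads be monotone and let $x$ be a fractional schedule. For each statement below, there are a schedule $S$ with $c(S)\le c\cdot x$ and sets $A_i\subseteq S_i$ with $|S_i\setminus A_i|\le s$ such that the statement holds for all $i$.
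\begin{enumerate}
\item For norm loads and integer $1/\varepsilon$, we have $f_i(A_i)\le(1+2\varepsilon)\frac{\eu}{\eu-1}F_i(x)$ with $s=6/\varepsilon^2$.
\item For subadditive loads, $f_i(A_i)\le2F_i(x)$ with $s=44$. Alternatively, $f_i(A_i)\le16F_i(x)$ with $s=1$.
\item Let $\mathcal D_i\subseteq2^{E_i}$ be closed under taking subsets, let $f_i$ be the indicator of its complement, and suppose that $F_i(x)<1/2$ for all $i$. Then $A_i$ is a union of two members of $\mathcal D_i$, with $s=44$.
\item Let $m=\max_im_i$ and $\lambda=8\lceil\log_2(2m)\rceil$. Then $f_i(A_i)\le2F_i(\min\{1,\lambda x\})$ with $s=1$.
\end{enumerate}
The sets can be found in randomized time polynomial in the input length, $1/\varepsilon$ and $1/\eta$, if we allow an additive error $\eta f_i(E_i)$ in 1, 2 and 4, and assume $F_i(x)\le1/2-\eta$ in 3.
\end{theorem}
\begin{proof}
1. Use (III) with $a=1/\varepsilon$. Then $\varphi(z)\le z$ and $p\ge1-\eu^{-1/(1+2\varepsilon)}\ge(1-1/\eu)/(1+2\varepsilon)$. Jensen's inequality gives $pf_i(A_i)\le F_i(p\mathbf 1_{A_i})$, and \eqref{guar} bounds the right side by $F_i(x)$.

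2. A uniformly random subset of $A_i$ and its complement in $A_i$ have the same distribution. So subadditivity gives $f_i(A_i)\le2F_i(\frac12\mathbf 1_{A_i})$. With (II) we have $p>1/2$ and $\varphi(z)\le z$, which proves the first bound. With (I) and $a=1$ we have $p=1/2$ and $\varphi(z)\le1-(1-z)^8$. The last expression is the inclusion probability in a union of eight independent samples. Hence $F_i(\varphi(x))\le8F_i(x)$, which proves the second bound.

3. With (II) we get $F_i(\frac12\mathbf 1_{A_i})<1/2$. So with positive probability, a uniformly random subset of $A_i$ and its complement in $A_i$ both lie in $\mathcal D_i$.

4. Use (I) with $a=\lceil\log_2(2m)\rceil$. Then $\varphi(z)\le\min\{1,\lambda z\}$, and $F_i(p\mathbf 1_{A_i})\ge p^mf_i(A_i)\ge f_i(A_i)/2$.

For the algorithmic claims, run Algorithm~\ref{nir} with $\eta/16$ in place of $\eta$.\qed
\end{proof}

One family of instances shows that the capacities force all of these losses.

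\begin{theorem}\label{tight}
Let $s$ be any constant. Even in ordinary scheduling, the factor $\eu/(\eu-1)$ in Theorem~\ref{bounds}(1) and the factor $2$ in (2) cannot be decreased, one set does not suffice in (3), and (4) fails for $\lambda=\frac12\ln m$ with any constant in place of $2$.
\end{theorem}
\begin{proof}
Take $m$ groups of $m$ jobs each, where $m\to\infty$. Machine $0$ has capacity $m$ and accepts all jobs. Each group also has a private machine of capacity $m-1$, whose load is zero. Let $x$ put $1/m$ of every job on machine $0$ and the rest on its private machine. Every schedule gives machine $0$ exactly one job from each group.

Let $h(Z)$ be the number of groups that $Z\subseteq E_0$ meets. Then $h(A_0)\ge m-s$. The function $h$ is a norm load, since it is a sum of maximum norms. Its sampled load is $(1-1/\eu+o(1))m$, which proves the first claim.

Let $\chi(Z)$ be the indicator of $h(Z)\ge m-s$, so that $\chi(A_0)=1$. A sample with probabilities $\lambda/m$, where $\lambda=\frac12\ln m$, misses each group independently with probability $(1-o(1))m^{-1/2}$. So the expectation of $\chi$ is $o(1)$ for this sample, and also for the sample with probabilities $1/m$. Taking $f_0=\chi$ proves the last two claims.

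For the second claim, let $f_0(\emptyset)=0$ and $f_0(Z)=1+\chi(Z)$ otherwise. This load is monotone and subadditive, $F_0(x)\le1+o(1)$, and $f_0(A_0)=2$.\qed
\end{proof}

Whenever a relaxation bounds the sampled loads, Theorem~\ref{main} gives an approximation algorithm. In \emph{vector SMCC}, each pair $e$ has a vector $t_e\in\mathbb Z_{\ge0}^d$, and $f_i(Z)=\|\sum_{e\in Z}t_e\|$. We minimize the largest load over all schedules whose cost is within a given budget.

\begin{theorem}\label{vector}
Vector SMCC has a randomized polynomial-time algorithm that meets the capacities and the budget and has approximation ratio
\begin{enumerate}
\item $(1+o(1))\ln d/\ln\ln d$ for the maximum norm, as $d\to\infty$;
\item $O(r/\log r)$ for the $\ell_r$-norm, where $r\ge2$ is fixed, for every $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use binary search on a target $T$, and delete the pairs with $\|t_e\|>T$. If $T=0$, a minimum-cost schedule on the remaining pairs suffices. Otherwise scale so that $T=1$.

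1. By linear programming, find a fractional schedule $x$ within the budget such that $\|\sum_{e\in E_i}x_et_e\|_\infty\le1$ for all $i$. One exists if the target is at least the optimum. Apply Theorem~\ref{main} with (I) and $\eta=1/(2N)$. In a sample with probabilities $\varphi(x_e)\le8ax_e$, each coordinate $X_l$ of the load vector is a sum of independent variables in $[0,1]$, with mean at most $8a$. So for every $\tau>0$,
\[F_i(\varphi(x))\le\frac1\tau\ln\sum_{l=1}^d\E\,\eu^{\tau X_l}\le\frac{\ln d+8a(\eu^\tau-1)}{\tau}.\]
For large $d$, take $a=\lceil\ln\ln d\rceil$ and $\eu^\tau=\ln d/(\ln\ln d)^2$. The right side is then $(1+o(1))\ln d/\ln\ln d$, and $p=1-o(1)$. Since $f_i(E_i)\le N$, Jensen's inequality gives $f_i(S_i)\le1+(F_i(\varphi(x))+1)/p$.

2. A schedule that meets the target satisfies, for all $i$, the convex constraints
\[\Big\|\sum_{e\in E_i}x_et_e\Big\|_r\le1,\qquad\sum_{e\in E_i}x_e\|t_e\|_r^r\le1 .\]
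The ellipsoid method finds a fractional schedule within the budget that satisfies them with $2$ in place of $1$. For independent nonnegative random variables $Y_e$, Johnson, Schechtman and Zinn \cite{JSZ} proved
\[\E\Big(\sum_eY_e\Big)^r\le\Big(\frac{Kr}{\ln r}\Big)^r\max\Big\{\Big(\sum_e\E Y_e\Big)^r,\ \sum_e\E Y_e^r\Big\},\]
where $K$ is an absolute constant. Summing this over the $d$ coordinates and using Jensen's inequality gives $F_i(x)=O(r/\log r)$. Now apply Theorem~\ref{bounds}(2) with $s=1$ and $\eta=1/(2N)$.\qed
\end{proof}

The first ratio matches the integrality gap of its linear program, by a standard example. Take $k$ identical machines of capacity $k$, and $k^2$ jobs. For each set of $k$ jobs, introduce a coordinate in which these jobs have size $1$ and all others have size $0$. The uniform fractional schedule has load $1$. Every schedule has load $k$, and $k=(1+o(1))\ln d/\ln\ln d$ for $d=\binom{k^2}{k}$.

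\section{Conclusion}

Iterative rounding extends from additive loads to all monotone loads while keeping the capacities, a matroid constraint and a linear cost. Measured against the sampled load, and apart from a constant number of jobs per machine, the optimal loss is $2$ for subadditive loads and tends to $\eu/(\eu-1)$ for norms. We have not optimized the number of disregarded jobs. With a single one, the best factor for subadditive loads lies between $2$ and $16$. It also remains open whether a similar theorem holds when one pair may affect the loads of several machines.

\begin{thebibliography}{99}

\bibitem{ABP} Ayyadevara, N., Bansal, N., Prabhu, M.: On minimizing generalized makespan on unrelated machines. arXiv:2307.13937 (2023)

\bibitem{Ban} Bansal, N.: On a generalization of iterated and randomized rounding. In: STOC (2019). arXiv:1811.01597

\bibitem{CKKM} Chekuri, C., Kulkarni, P., Kulkarni, R., Mehta, R.: 1/2-approximate MMS allocation for separable piecewise linear concave valuations. In: AAAI (2024)

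\bibitem{CJLZ} Chen, L., Jansen, K., Luo, W., Zhang, G.: An efficient PTAS for parallel machine scheduling with capacity constraints. In: COCOA (2016)

\bibitem{DLR} Deng, S., Li, J., Rabani, Y.: Generalized unrelated machine scheduling problem. In: SODA (2023). arXiv:2202.06292

\bibitem{GKPS} Gandhi, R., Khuller, S., Parthasarathy, S., Srinivasan, A.: Dependent rounding and its applications to approximation algorithms. J. ACM 53, 324--360 (2006)

\bibitem{Gri} Grimmett, G.: Percolation, 2nd edn. Springer (1999)

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{HS} Harris, D.G., Srinivasan, A.: The Moser--Tardos framework with partial resampling. J. ACM 66 (2019). arXiv:1406.5943

\bibitem{Jain} Jain, K.: A factor 2 approximation algorithm for the generalized Steiner network problem. Combinatorica 21, 39--60 (2001)

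\bibitem{JSZ} Johnson, W.B., Schechtman, G., Zinn, J.: Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. Ann. Probab. 13, 234--253 (1985)

\bibitem{LRR} Levy, A., Ramadas, H., Rothvoss, T.: Deterministic discrepancy minimization via the multiplicative weight update method. In: IPCO (2017)

\bibitem{LP} Lyons, R., Peres, Y.: Probability on Trees and Networks. Cambridge University Press (2016)

\bibitem{PV} Pesenti, L., Vladu, A.: Discrepancy minimization via regularization. In: SODA (2023)

\bibitem{SS} Saha, B., Srinivasan, A.: A new approximation technique for resource-allocation problems. In: ICS (2010). Full version: arXiv:1001.1470

\bibitem{Sch} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

\bibitem{ST} Shmoys, D.B., Tardos, \'E.: An approximation algorithm for the generalized assignment problem. Math. Programming 62, 461--474 (1993)

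\bibitem{SF} Svitkina, Z., Fleischer, L.: Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput. 40, 1715--1737 (2011)

\bibitem{ZWLL} Zhang, C., Wang, G., Liu, X., Liu, J.: Approximating scheduling machines with capacity constraints. In: FAW (2009). Corrected version: arXiv:0906.3056

\bibitem{Hard} Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. Preprint, arXiv:2612.47190

\end{thebibliography}
\end{document}
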